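# Identification over Affine Poisson Channels with Unknown Channel Responses: The Capacity of the Best Affinity Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract—**In the affine Poisson model of olfactory molecular communication, $K$ receptor types observe a mixture of $N$ molecule types, and each molecule type is attenuated by its own channel response. Existing identification codes for this model assume that all $N$ responses are known. We study deterministic identification when each response is an arbitrary unknown number in a given interval. The affinity matrix is known, has bounded entries, and may be designed. For $K\approx N^{\kappa}$ with $1/2\le\kappa\le1$, and under peak and average release constraints, we determine the capacity in the scale $2^{(K\log K)R}$. For a fixed interval of positive responses and $\kappa<1$, it equals
$$\frac{1-\kappa}{\kappa}\Big(1-\tfrac12e^{-\kappa/(2-2\kappa)}\Big)^2,$$
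and for $\kappa=1$ it is zero. In the same range of $\kappa$, we also find the capacity for intervals of width $\Theta(K^{-\beta})$, for every $\beta>0$. The upper bounds hold for every $\kappa\in(0,1]$.

## I. Introduction

In identification [2], the receiver picks one message and only decides whether that message was sent. With a deterministic encoder, $n$ uses of a Poisson channel support $2^{\Theta(n\log n)}$ messages [3]. Building on the galaxy codes of [4], Colomer, Deppe, Boche and Winter recently proved that the capacity in this scale is $1/2$ for the Gaussian channel [5] and for the memoryless Poisson channel [6].

Salariseddigh, Koeppl, Boche and Jamali [1] studied identification of molecular mixtures over the discrete affine Poisson channel (DAPC). Molecules of type $n$ are attenuated by a channel response $v_n$. They then bind to $K=N^\kappa$ receptor types according to an affinity matrix $\mathbf A$. For a class of matrices with rank $T$ and $\mathcal O(T^l)$ non-zero entries per row, and for $3/4<\kappa<1$, they state the bounds
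$$\tfrac12-\tfrac\kappa4-l\le\mathbb C_{\rm I}\le\tfrac12+\kappa+3l\tag{1}$$
in the scale $2^{(T\log T)R}$. Their main conclusion is that super-exponential codebooks need only sub-linearly many receptors.

The decoder of [1] uses the values of $v_1,\dots,v_N$. The affinities belong to the receiver and can be measured in advance. The responses depend on the environment, and they far outnumber the receptors. We therefore ask how much of the conclusion of [1] remains when only bounds on the responses are available.

Earlier work treats other kinds of uncertainty. Ahlswede and Cai [8] considered deterministic identification over arbitrarily varying channels with finite alphabets. The works [9], [10] treat random fading without channel state information. In particular, [10] achieves rate $1/4$ for i.i.d. gains with non-zero mean and finite fourth moment. The MIMO bounds of [7] assume a known channel matrix. In [11], mixture alphabets are optimized numerically against one unknown attenuation factor. We know of no earlier capacity result for the DAPC with a separate worst-case response for each molecule type.

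This paper makes the following contributions.

- **Exact Capacity:** For $1/2\le\kappa\le1$, we determine the identification capacity, optimized over the affinity matrix, at every polynomial accuracy of the responses.
- **Codebook Scale:** With a fixed interval of uncertainty, no matrix supports a positive rate if $\kappa=1$ or $l=0$. For $1/2\le\kappa<1$, a suitable matrix does.
- **Code Construction:** The message selects which molecule types are released, in layers of decreasing strength. Each layer spends a group of receptors on cancelling its own unknown responses.
- **Converse Technique:** Each codeword occupies a zonotope whose shape depends on the codeword. We bound the size of such packings at every scale and average the bounds over the scales.

Several tools are borrowed. Multi-level linear tests come from [4]–[6], and concatenated codes were used for identification in [10]. Our triangular patterns resemble the lifting construction of [12]. The converse uses Lewis weights [13], Ball's volume bound [14] and Maurey's sampling argument [15]. Its choice of directions is related to adaptive column sampling [17].

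**Notations:** Logarithms are in base 2, $[\![n]\!]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. The symbol $\|\cdot\|$ is the Euclidean norm, or the Frobenius norm for matrices. The transpose is $\dagger$, and $\mathbf e_k$ is a standard basis vector. Asymptotic statements refer to $K\to\infty$ with all other parameters fixed, unless said otherwise.

## II. System Model and Coding Preliminaries

### A. Affine Poisson Channel with Unknown Responses

Fix $\kappa\in(0,1]$, and let $N=\lceil K^{1/\kappa}\rceil$ and $\gamma=1/\kappa-1$. A mixture is a vector $\mathbf c$ of release rates with $0\le c_n\le C_{\max}$ and $N^{-1}\sum_nc_n\le C_{\rm avg}$. The receiver observes the independent counts
$$Y_k\sim{\rm Pois}\Big(\sum_{n=1}^Na_{k,n}v_nc_n+\lambda_k\Big),\qquad k\in[\![K]\!].$$
We write $W_{\mathbf v}(\cdot|\mathbf c)$ for their joint law. As in [1], $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$, and an affinity matrix is *admissible* if its entries lie in $\{0\}\cup[A_{\min},A_{\max}]$. All of these bounds are positive constants, and $A_{\min}<A_{\max}$.

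Both terminals know $\mathbf A$ and $\boldsymbol\lambda$. Of the responses they know only that
$$\mathbf v\in[1-\delta,1+\delta]^N,\qquad\delta=\delta_0K^{-\beta},$$
where $\delta_0\in(0,1)$ and $\beta\in[0,\infty]$. After rescaling, $\beta=0$ describes any fixed interval $[v_{\min},v_{\max}]$ with $0<v_{\min}<v_{\max}$. The value $\beta=\infty$ means that the responses are known.

### B. Identification Coding

**Definition 1.** An $(M,\varepsilon_1,\varepsilon_2)$-code for $\mathbf A$ consists of mixtures $\mathbf c^1,\dots,\mathbf c^M$ and decoding sets $\mathcal D_1,\dots,\mathcal D_M$ such that, for all $\mathbf v\in[1-\delta,1+\delta]^N$ and all $i\ne j$,
$$W_{\mathbf v}(\mathcal D_i|\mathbf c^i)\ge1-\varepsilon_1,\qquad W_{\mathbf v}(\mathcal D_j|\mathbf c^i)\le\varepsilon_2.$$
A rate $R\ge0$ is achievable if, for all $\varepsilon_1,\varepsilon_2>0$ and all large $K$, some admissible $\mathbf A$ has such a code with $M\ge2^{(K\log K)R}$. The capacity $\mathbb C_{\rm I}(\kappa,\beta)$ is the supremum of the achievable rates.

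**Remark 1.** The matrices constructed below have rank $T=K$, so for them this is the scale of [1].

## III. Identification Capacity of the DAPC with Unknown Responses

Three design questions guide this section.

- **Number of Mixtures:** How many mixtures can be identified without knowing the responses?
- **Required Accuracy:** How well must the responses be known for no rate to be lost?
- **Structure of the Receiver:** What must the affinity matrix satisfy?

### A. Main Results

Define
$$\mathsf R(\kappa,\beta)=\begin{cases}\beta+\gamma\big(1-\frac12e^{-(1-2\beta)/(2\gamma)}\big)^2,&0\le\beta\le\frac12,\\[1mm]\frac\beta2+\frac1{4\kappa},&\frac12\le\beta\le\frac1{2\kappa},\\[1mm]\frac1{2\kappa},&\frac1{2\kappa}\le\beta\le\infty.\end{cases}\tag{2}$$
For $\gamma=0$, the first line is read as $\beta$.

**Theorem 1.** Let $\beta\in[0,\infty]$.

(a) If $1/2\le\kappa\le1$, then $\mathbb C_{\rm I}(\kappa,\beta)=\mathsf R(\kappa,\beta)$.

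(b) If $0<\kappa\le1$ and $\varepsilon_1+\varepsilon_2<1$, then every $(M,\varepsilon_1,\varepsilon_2)$-code for every admissible $\mathbf A$ satisfies
$$\log M\le\mathsf R(\kappa,\beta)\,K\log K+\mathcal O(K\log\log K),$$
where the implied constant does not depend on $\mathbf A$.

*Proof.* Subsection III-B proves achievability, and Subsection III-C proves (b). ∎

**Number of Mixtures:** Take $\kappa=5/6$. The capacity is $0.6$ with known responses and about $0.184$ with a fixed interval of uncertainty. The latter is approached by matrices with $l\approx0.216$. For these parameters, the two sides of (1), which assumes known responses, are about $0.076$ and $1.98$. Note that (1) is stated for each matrix in a class, whereas we choose the matrix.

**Required Accuracy:** For $\kappa\ge1/2$, no rate is lost precisely when $\beta\ge1/(2\kappa)$. This means $\delta=\mathcal O(N^{-1/2})$.

**Corollary 1 (Structure of the Receiver).** If each row of $\mathbf A$ has $\mathcal O(K^l)$ non-zero entries, the rate is at most $\mathsf R(\max\{\kappa,1/(1+l)\},\beta)$. In particular, a positive rate at $\beta=0$ requires both $\kappa<1$ and $l>0$.

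*Proof.* Only $\mathcal O(K^{1+l})$ columns are non-zero, and zero columns may be added or deleted freely. The proof of (b) needs $N$ only up to a constant factor. ∎

Both halves of the proof use the function
$$\eta(x)=\gamma-(2x-1)^+.$$
Informally, a component of the mixture that is $K^x$ times stronger than the detection limit can carry $\eta(x)\log K$ bits through the choice of its molecule types. Its unknown response then blurs one direction of the receptor space for the weaker components. The next lemma solves this trade-off. Put $G^*=\mathsf R(\kappa,\beta)-\beta$.

**Lemma 1 (Optimal Profile).** Let $\gamma>0$ and $\beta<1/(2\kappa)$, and define $x^*$ by $2x^*-1=\gamma-G^*$. Then $x^*>\max(\beta,1/2)$, and there is a function $G$ on $[\beta,x^*]$ with
$$G(\beta)=0,\qquad G'=1-G/\eta,\qquad G(x^*)=\eta(x^*)=G^*>0.$$
Moreover, $G/\eta$ increases continuously from 0 to 1.

*Proof.* See Appendix A. ∎

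### B. Achievability

The proof has two steps.

- **Step 1:** We construct a layered affinity matrix and a codebook.
- **Step 2:** We cancel the layers one at a time and test each with a few linear statistics.

A code for $\beta$ is also a code for every larger $\beta$, and $\mathsf R$ is continuous in $\beta$. We may therefore assume $\beta<1/(2\kappa)$.

**Choice of Parameters:** Fix $\epsilon\in(0,1)$, an integer $r\ge1$, and an integer $b$ that is large compared with $r$.

Suppose first that $\gamma>0$. On $[\beta,x^*]$, let
$$\sigma(x)=1-\exp\Big(-\int_x^{x^*}\frac{du}{\eta(u)}\Big).$$
This function decreases from $\sigma(\beta)<1$ to 0. Lemma 1 gives $((1-\sigma)G)'=1-\sigma$, so $\int_\beta^{x^*}(1-\sigma)\,dx=G^*$.

Let $s=\lfloor b\,\sigma(\beta)\rfloor$. Define $x_i$ by $\sigma(x_i)=(i-1)/b$ for $i\le s+1$, and put $x_i=x_{s+1}$ for $s<i\le b$. For $i\le s$, let
$$\Delta_i=x_i-x_{i+1},\qquad m_i=b-i-r.$$
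From $|\sigma'|=(1-\sigma)/\eta$ we get $\Delta_i\le\eta(x_{i+1})/(b-i)$. This tends to zero uniformly in $i$ as $b\to\infty$. Also, $\eta(x_{i+1})\le\eta(x_i)+2\Delta_i$ and $\eta(x_i)\ge G^*$. Hence, for large $b$, we have $m_i\ge1$ and
$$\frac r{r+2}\,m_i\Delta_i<\eta(x_i)\quad(i\le s),\qquad\lim_{b\to\infty}\frac1b\sum_{i\le s}m_i\Delta_i=G^*.\tag{3}$$
The limit holds because $m_i/b=1-\sigma(x_i)-(r+1)/b$, which gives a Riemann sum for the integral above.

If $\gamma=0$, take $s=0$ and $x^*=x_1=\dots=x_b=1/2$. In this case $G^*=0$.

One further index $*$ will describe the fine values of the release rates. Put $\Delta_*=\beta$ and $m_*=b-r$. Let $\mathbb I$ be the ordered set $\{1,\dots,s,*\}$, with $*$ omitted if $\beta=0$. For $i\in\mathbb I$, let $q_i=\lfloor K^{\Delta_i/(r+2)}\rfloor$.

**Lemma 2 (Digit Map).** Consider strings $z=(z_1,\dots,z_r)$ of digits $z_j\in\{0,\dots,q-1\}^m$. There are vectors $\phi(z)\in[0,1]^{m+r}$ and $\mathbf f_j(z)\in\mathbb R^{m+r}$, with $\|\mathbf f_j(z)\|\le2m$, that have the following property. If $z'$ and $z$ share their first $j-1$ digits, then
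$$\langle\mathbf f_j(z),\phi(z')-\phi(z)\rangle\ge\tfrac14(2q)^{-r-1}\,\mathbb 1\{z'_j\ne z_j\}.$$

*Proof.* See Appendix B. ∎

We write $\phi_i$ and $\mathbf f_{i,j}$ for these maps when $(m,q)=(m_i,q_i)$.

**Affinity Matrix Construction:** The *patterns* of layer $i\le s$ are the $q_i^{m_ir}$ vectors
$$\mathbf p=(\underbrace{0,\dots,0}_{i-1},1,\phi_i(z))\in[0,1]^b.$$
A layer $i$ with $s<i\le b$ has the single pattern $\mathbf e_i$.

Let $D_i=\lceil K^{(2x_i-1)^+}\rceil$, and let $P_i$ be the largest power of two not exceeding $K^{2x^*-\max(2x_i,1)}$. Since $\gamma\le1$, we have $2x^*-1<1$ and so $P_i=o(K)$. This is the only place where $\kappa\ge1/2$ is used.

Let $B$ be the largest multiple of $\max_iP_i$ with $(b+1)B\le K$. Then $B\sim K/(b+1)$. Let $\mathbf H_i$ be the orthogonal, block-diagonal $B\times B$ matrix whose blocks are normalized Hadamard matrices of order $P_i$.

Arrange $(b+1)B$ receptors in an array with rows $0,\dots,b$ and columns $1,\dots,B$. For each layer $i$, each $\nu\in[\![B]\!]$ and each pattern $\mathbf p$ of that layer, create $D_i$ molecule types labelled $(i,\nu,\mathbf p)$. They bind to receptor $(k,\nu')$ exactly when $\mathbf H_i(\nu,\nu')\ne0$, and then with affinity
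$$A_0+A_1\sqrt{P_i}\,\mathbf H_i(\nu,\nu')\,p_k.$$
Here $p_0=0$, $A_0=(A_{\max}+A_{\min})/2$ and $A_1=(A_{\max}-A_{\min})/2$. These values are admissible.

We also add $K-bB$ types that are never released. For each array column, one type binds to its $b+1$ receptors with affinity $A_0$. For each receptor outside the array, one type binds only to that receptor. Subtracting array row 0 from the other array rows, and using the triangular form of the patterns, shows that the rank is $K$.

If $\gamma>0$, then $BD_i=\mathcal O(K^{1+\gamma-\eta(x_i)})$, and by (3) layer $i$ has $o(K^{\eta(x_i)})$ patterns. So only $o(N)$ types have been used, and we fill the remaining columns of $\mathbf A$ with zeros. If $\gamma=0$, exactly $K=N$ types have been used. Since $D_iP_i=\mathcal O(K^{2x^*-1})$, each row of $\mathbf A$ has $\mathcal O(K^l)$ non-zero entries, with $l=2\gamma-G^*$.

**Codebook Construction and Rate Analysis:** For each $i\in\mathbb I$, Gilbert's greedy argument gives a code of length $B$ over $\{0,\dots,q_i-1\}^{m_i}$ with Hamming distance at least $\epsilon B$ and at least $2^{-B}q_i^{(1-\epsilon)m_iB}$ words.

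A message consists of $r$ words of this code for each $i\in\mathbb I$. Reading these $r$ words at position $\nu$ gives a digit string $z_{i,\nu}$. Therefore
$$\liminf_{K\to\infty}\frac{\log M}{K\log K}\ge(1-\epsilon)\,\frac r{r+2}\cdot\frac1{b+1}\sum_{i\in\mathbb I}m_i\Delta_i.$$
Let $b\to\infty$, then $r\to\infty$ and $\epsilon\to0$. By (3), the right side tends to $G^*+\beta=\mathsf R(\kappa,\beta)$.

**Encoding:** Let $\mathbf p_{i,\nu}$ be the pattern given by $z_{i,\nu}$ for $i\le s$, and let $\mathbf p_{i,\nu}=\mathbf e_i$ for $s<i\le b$. Let $(\omega_{1,\nu},\dots,\omega_{b,\nu})=\phi_*(z_{*,\nu})$, or zero if $\beta=0$. With $C=\min(C_{\max},C_{\rm avg})$, release every type labelled $(i,\nu,\mathbf p_{i,\nu})$ at rate
$$\tfrac C2(1+\omega_{i,\nu})K^{-(1/2-x_i)^+}.$$
No other type is released. Both input constraints hold, and every $Y_k$ has mean and variance $\mathcal O(K^{2x^*-1})$.

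**Decoding:** Unprimed symbols refer to the message under test, and primed symbols to the message sent.

Subtract $\boldsymbol\lambda$ from the counts. Then subtract array row 0 from rows $1,\dots,b$. The result is a $b\times B$ matrix $\mathbf Y^{(1)}$ with
$$\mathbb E\,\mathbf Y^{(1)}=\sum_{h=1}^b\alpha_h\mathbf S'_h\mathbf H_h,\qquad\alpha_h=\tfrac C2A_1D_h\sqrt{P_h}\,K^{-(1/2-x_h)^+}=\Theta(K^{x_h+x^*-1}).$$
Column $\nu$ of $\mathbf S'_h$ is $\bar v_{h,\nu}(1+\omega'_{h,\nu})\mathbf p'_{h,\nu}$. Here $\bar v_{h,\nu}\in[1-\delta,1+\delta]$ is the average response of the $D_h$ types involved.

Let $\Pi_i$ be the linear map on $b\times B$ matrices that replaces each column $\mathbf w$, in position $\nu$, by $\mathbf w-w_i\mathbf p_{i,\nu}$. Its operator norm is $\mathcal O(1)$. Define
$$\mathbf Y^{(i+1)}=\Pi_i\big(\mathbf Y^{(i)}\mathbf H_i^\dagger\big)\mathbf H_i.$$
From these matrices we form two kinds of vectors.

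- For $i\le s$, $\mathbf X_{i,\nu}$ consists of the last $b-i$ entries of column $\nu$ of $\alpha_i^{-1}\mathbf Y^{(i+1)}\mathbf H_i^\dagger$.
- The vector $\mathbf X_{*,\nu}\in\mathbb R^b$ has $h$-th entry $\alpha_h^{-1}(\mathbf Y^{(h)}\mathbf H_h^\dagger)_{h,\nu}-1-\omega_{h,\nu}$.

The decoder accepts if, for all $i\in\mathbb I$ and $j\in[\![r]\!]$,
$$T_{i,j}\triangleq\frac1B\sum_{\nu=1}^B\langle\mathbf f_{i,j}(z_{i,\nu}),\mathbf X_{i,\nu}\rangle\le q_i^{-r-3/2}.$$

**Moments of the Statistics:** For $i\le s$, $T_{i,j}$ is an affine function of the independent counts, and its coefficient vector has norm $\mathcal O(1/(\alpha_i\sqrt B))$. Its standard deviation is thus $\mathcal O(K^{-x_i})$. For $i=*$, the same holds with $\alpha_b$ and $x_b$. Since $x_i\ge\Delta_i$ and $x_b\ge\beta$,
$$\sqrt{{\rm Var}\,T_{i,j}}=\mathcal O(K^{-\Delta_i})=\mathcal O(q_i^{-r-2}).\tag{4}$$

The map $\Pi_i$ fixes every matrix whose $i$-th row is zero. In particular, it fixes $\mathbf S'_h\mathbf H_h\mathbf H_i^\dagger$ for $h>i$. It sends column $\nu$ of $\mathbf S'_i$ to
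$$\bar v_{i,\nu}(1+\omega'_{i,\nu})(\mathbf p'_{i,\nu}-\mathbf p_{i,\nu}).$$
A layer on which the two messages have the same patterns is therefore cancelled exactly, whatever the responses are. By induction, if the patterns agree on all layers before $i$, then $\mathbb E\,\mathbf Y^{(i)}=\sum_{h\ge i}\alpha_h\mathbf S'_h\mathbf H_h$.

Consequently, if the two messages agree on all indices preceding $i\in\mathbb I$, then
$$\mathbb E\,\mathbf X_{i,\nu}=\zeta_\nu\big(\phi_i(z'_{i,\nu})-\phi_i(z_{i,\nu})\big)+\mathbf n_\nu,\qquad\zeta_\nu\ge1-\delta_0,\qquad\sum_\nu\|\mathbf n_\nu\|^2=\mathcal O(BK^{-2\Delta_i}).\tag{5}$$
For $i\le s$, the remainders $\mathbf n_\nu$ come from the layers $h>i$, which satisfy $\alpha_h/\alpha_i=\mathcal O(K^{-\Delta_i})$ and $\|\mathbf S'_h\|^2=\mathcal O(B)$. For $i=*$, we have $\zeta_\nu=1$, and the entries of $\mathbf n_\nu$ are $(\bar v_{h,\nu}-1)(1+\omega'_{h,\nu})=\mathcal O(\delta)$.

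By the Cauchy–Schwarz inequality, the remainders contribute $\mathcal O(q_i^{-r-2})$ to $\mathbb E\,T_{i,j}$. All of these estimates are uniform in the messages and in $\mathbf v$.

**Calculation of Type I Error:** If the two messages coincide, (5) gives $\mathbb E\,T_{i,j}=\mathcal O(q_i^{-r-2})$. By (4) and Chebyshev's inequality, test $(i,j)$ fails with probability $\mathcal O(1/q_i)$. The number of tests is constant, so the type I error tends to zero.

**Calculation of Type II Error:** If the messages differ, let $(i,j)$ be the lexicographically first pair at which their words differ. Lemma 2 then applies at every position $\nu$, and the $j$-th digits differ in at least $\epsilon B$ positions. By (5),
$$\mathbb E\,T_{i,j}\ge\tfrac14(1-\delta_0)\,\epsilon\,(2q_i)^{-r-1}-\mathcal O(q_i^{-r-2}).$$
By (4) and Chebyshev's inequality, this test is passed with probability $\mathcal O(q_i^{-2})\to0$. Every rate below $\mathsf R(\kappa,\beta)$ is thus achievable. ∎

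### C. Upper Bound (Converse Proof)

The proof has three steps.

- **Step 1:** We associate disjoint zonotopes with the codewords.
- **Step 2:** We thin the codebook until the remaining zonotopes share their long directions.
- **Step 3:** We count by volume at each scale and average over the scales.

Fix a code with $\theta=1-\varepsilon_1-\varepsilon_2>0$. Put $L=\log K$ and $J=\lceil\log(K^2N)\rceil$. Keeping a fraction $2^{-a}$ of the codewords is said to *cost $a$ bits*. The local notation of Subsection III-B is no longer in force.

**Separation:** The numbers $(\mathbf{Ac})_k+\lambda_k$ lie in $[\lambda_{\min},K^{\mathcal O(1)}]$. At a cost of $\mathcal O(K\log L)$ bits, we may assume that there are numbers $d_k$ with $d_k\le(\mathbf{Ac})_k+\lambda_k<2d_k$ for all codewords and all $k$.

Two product Poisson laws with means $\boldsymbol\mu,\boldsymbol\mu'$ have Bhattacharyya coefficient $\exp(-\frac12\|\sqrt{\boldsymbol\mu}-\sqrt{\boldsymbol\mu'}\|^2)$. Their total variation distance is therefore at most $\|\sqrt{\boldsymbol\mu}-\sqrt{\boldsymbol\mu'}\|$.

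For distinct codewords $\mathbf c,\mathbf c'$ and any allowed $\mathbf v,\mathbf v'$, this distance is at least $\theta$, because the decoding sets do not depend on the responses. All means at receptor $k$ are at least $(1-\delta_0)d_k$. Define $\bar{\mathbf a}_n\in\mathbb R^K$ by
$$\bar a_{k,n}=\frac{2\sqrt K\,a_{k,n}}{\theta\sqrt{(1-\delta_0)d_k}}.$$
Then
$$\Big\|\sum_nv_nc_n\bar{\mathbf a}_n-\sum_nv'_nc'_n\bar{\mathbf a}_n\Big\|\ge4\sqrt K.\tag{6}$$

For a codeword $\mathbf c$, put $\mathbf g_n=c_n\bar{\mathbf a}_n$ and $\mathbf y=\sum_{n\le N}\mathbf g_n$. The peak constraint gives $\sum_nc_n^2a_{k,n}^2\le2C_{\max}A_{\max}d_k$, and hence
$$\sum_{n\le N}\|\mathbf g_n\|^2=\mathcal O(K^2).\tag{7}$$

**Lemma 3 (Coarse Location).** There is a set $\mathbb G\subset\mathbb R^K$ of size $2^{\mathcal O(K)}$ with the following property. Let $\mathbf U$ be a random vector whose values are non-negative multiples of the $\bar{\mathbf a}_n$, of length at most $K2^J$. Let $\mathbf R\succeq\mathbf I$ be symmetric. Then some $\hat{\mathbf y}\in\mathbb G$ satisfies
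$$\|\mathbf R^{-1}(\mathbb E\mathbf U-\hat{\mathbf y})\|\le1+\sqrt{(L/K)\,\mathbb E\|\mathbf R^{-1}\mathbf U\|^2}.$$

*Proof.* See Appendix C. ∎

Take $\mathbf R=\mathbf I$ and $\mathbf U=N\mathbf g_n$, with $n$ uniform on $[\![N]\!]$. By (7), each $\mathbf y$ lies within $\mathcal O(\sqrt{NKL})$ of $\mathbb G$. By (6), the points $\mathbf y$ are $4\sqrt K$-separated. Comparing volumes of balls gives
$$\log M\le\tfrac K2\log N+\mathcal O(K\log L).$$
This proves (b) for $\beta\ge1/(2\kappa)$. From now on, let $\beta<1/(2\kappa)$.

**Zonotope Packing:** For $k\in[\![K]\!]$, put $\bar{\mathbf a}_{N+k}=\mathbf e_k$ and $\mathbf g_{N+k}=\mathbf e_k/\delta$. The zonotope of a codeword is the Minkowski sum of segments
$$Z=\sum_{n=1}^{N+K}[-\mathbf g_n,\mathbf g_n].$$
By (6), the sets $\mathbf y+\delta Z$ of distinct codewords are disjoint.

By (7), $\sum_n\|\mathbf g_n\|=\mathcal O(K\sqrt N)$, which is at most $2^J$ for large $K$. Thus $1\le{\rm Vol}\,Z\le2^{(J+1)K}$. At a cost of $\mathcal O(L)$ bits, we may assume that all these volumes agree within a factor of 2.

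We apply the next lemma to the non-zero generators of each codeword.

**Lemma 4 (Lewis Weights; cf. [13], [14]).** Let non-zero vectors $\mathbf g_n$ span $\mathbb R^K$ and generate the zonotope $Z$. There are weights $w_n\in(0,1]$ with sum $K$ such that $\mathbf u_n=\mathbf g_n/w_n$ and $\boldsymbol\Sigma=\sum_nw_n\mathbf u_n\mathbf u_n^\dagger$ satisfy:

1. $\mathbf u_n\mathbf u_n^\dagger\preceq\boldsymbol\Sigma$;
2. $\|\mathbf u_n\|\le\sum_{n'}\|\mathbf g_{n'}\|$;
3. ${\rm Vol}\,Z\ge2^K|\det(\mathbf u_{n_1},\dots,\mathbf u_{n_K})|$ for all $n_1,\dots,n_K$.

*Proof.* See Appendix D. ∎

**Thinning the Codebook:** We maintain a set of surviving codewords and one subspace $F$ common to all of them. Initially $F=\{0\}$. Each codeword has the potential
$$\Phi(F)=\sum_nw_n\,{\rm dist}(\mathbf u_n,F)^2.$$

We pass through the levels $j=J,J-1,\dots,J_0$, where $J_0=\lceil\log(L^2/\delta)\rceil$. At level $j$, an index $n$ is *far* for a codeword if ${\rm dist}(\mathbf u_n,F)>2^j$. Let $w_{\rm far}$ be the total weight of its far indices.

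Each level consists of rounds. In a round, we divide the survivors into the following three classes, keep the largest class, and act as described.

*Class 0: $\Phi(F)\le2K4^j$.* We set $F_j=F$ and end the level.

*Class 1: $\Phi(F)>2K4^j$ and $w_{\rm far}\ge2K/L^2$.* A far index $n>N$ has $w_n<2^{-j}/\delta\le L^{-2}$. So the far indices $n\le N$ have total weight at least $K/L^2$. Let $\nu$ be their number.

Since $w_n\le1$, we have $\nu\ge K/L^2$. A far index also satisfies $\|\mathbf g_n\|>2^jw_n$. Summing this and using (7) and Cauchy–Schwarz gives $2^jK/L^2\le\mathcal O(K\sqrt\nu)$. Hence
$$\nu=\Omega\big(\max(K,4^j)/L^4\big).$$
By averaging, some $n\le N$ is far for a fraction $\Omega(\max(K,4^j)/(NL^4))$ of the class. We keep those codewords and add $\bar{\mathbf a}_n$ to $F$. The round costs at most $L\,\eta(j/L)+\mathcal O(\log L)$ bits.

*Class 2: $\Phi(F)>2K4^j$ and $w_{\rm far}<2K/L^2$.* The indices that are not far contribute at most $K4^j<\Phi(F)/2$ to the potential. So each codeword has a far index with
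$${\rm dist}(\mathbf u_n,F)^2\ge\Phi(F)\,L^2/(4K).$$
At a cost of $\mathcal O(L)$ bits, we keep codewords that share such an index $n$, and we add $\bar{\mathbf a}_n$ to $F$.

Let $\boldsymbol\xi$ be a unit vector in the new $F$ that is orthogonal to the old one. By Lemma 4(1), the potential drops by $\boldsymbol\xi^\dagger\boldsymbol\Sigma\boldsymbol\xi\ge\langle\mathbf u_n,\boldsymbol\xi\rangle^2$. It is therefore multiplied by at most $1-L^2/(4K)$.

We now add up the costs. Each round of class 1 or 2 raises $\dim F$ by one. So there are $s\le K$ such rounds, and we denote their levels by $j_1\ge\dots\ge j_s$. For $s<i\le K$, put $j_i=\log(1/\delta)$, which is less than $J_0$. By Lemma 4(2), $F_J=\{0\}$.

Fix a codeword that survives to the end. Its potential starts at no more than $K4^J$, never increases, and exceeds 1 before each round of class 2. There are thus only $\mathcal O(K/L)$ rounds of class 2, and together they cost $\mathcal O(K)$ bits. Since $\eta(j/L)=\mathcal O(1)$ at all levels, the number $M_t$ of survivors at the end of level $t$ satisfies
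$$\log M\le\log M_t+L\sum_{i:\,j_i\ge t}\eta(j_i/L)+\mathcal O(K\log L).\tag{8}$$

**Volume of the Zonotopes:** For the codeword just fixed, the $i$-th selected vector $\mathbf u_n$ is at distance more than $2^{j_i}$ from the span of the earlier ones. We complete these $s$ vectors to a basis using the vectors $\mathbf u_{N+k}$.

The squared distances of $\mathbf e_1,\dots,\mathbf e_K$ from a subspace of dimension $i-1$ sum to $K-i+1$. So at step $i>s$ we can choose a vector at distance at least $\delta^{-1}\sqrt{(K-i+1)/K}$ from the current span. Lemma 4(3) and $K!\ge(K/e)^K$ give ${\rm Vol}\,Z\ge\prod_i2^{j_i}$.

The volumes agree within a factor of 2. Hence every codeword that entered the thinning satisfies
$${\rm Vol}\,Z\ge\tfrac12\prod_{i=1}^K2^{j_i}.\tag{9}$$

**Counting at One Scale:** Fix an integer $t\in[J_0,J]$. Let $\mathbf R$ act as multiplication by $2^j$ on $F_j\cap F_{j+1}^\perp$ for $t\le j<J$, and by $2^t$ on $F_t^\perp$. Then $\det\mathbf R=\prod_i2^{\max(j_i,t)}$.

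Consider any of the $M_t$ survivors, and put $\mathbf Q=\mathbf R^{-1}\boldsymbol\Sigma\mathbf R^{-1}$. The condition defining class 0 gives
$${\rm tr}\,\mathbf Q=\sum_nw_n\|\mathbf R^{-1}\mathbf u_n\|^2\le\sum_{j=t}^{J-1}4^{-j}\Phi(F_{j+1})+4^{-t}\Phi(F_t)\le8KJ.\tag{10}$$

Let $\rho=3\sqrt{KJL}$ and $\mathcal E=\{\mathbf z:\|\mathbf R^{-1}\mathbf z\|\le\rho\}$. This ellipsoid is the same for all $M_t$ survivors, and
$${\rm Vol}\,\mathcal E\le\big(2\pi e\rho^2/K\big)^{K/2}\det\mathbf R=2^{\mathcal O(K\log L)}\det\mathbf R.$$

We first locate $\mathbf y$. Let $\mathbf U=K\mathbf u_n$ with probability $w_n/K$ for $n\le N$, and let $\mathbf U=0$ otherwise. Then $\mathbb E\mathbf U=\mathbf y$. By (10) and Lemma 3, $\mathbf y\in\hat{\mathbf y}+\mathcal E$ for some $\hat{\mathbf y}\in\mathbb G$.

We next show that $\mathcal E$ contains enough of $Z$. By Cauchy–Schwarz, the support function of $\mathbf R^{-1}(Z+\mathcal E)$ at $\boldsymbol\xi$ is at most
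$$\sqrt{K\boldsymbol\xi^\dagger\mathbf Q\boldsymbol\xi}+\rho\|\boldsymbol\xi\|\le\sqrt{\boldsymbol\xi^\dagger(2K\mathbf Q+2\rho^2\mathbf I)\boldsymbol\xi}.$$
By (10), the mean eigenvalue of $2K\mathbf Q+2\rho^2\mathbf I$ is at most $4\rho^2$. The AM–GM inequality then gives ${\rm Vol}(Z+\mathcal E)\le2^K\,{\rm Vol}\,\mathcal E$.

Any two points of $Z\cap(\mathbf z+\mathcal E)$ differ by an element of $2(Z\cap\mathcal E)$. Therefore
$${\rm Vol}\,Z\cdot{\rm Vol}\,\mathcal E=\int_{Z+\mathcal E}{\rm Vol}\big(Z\cap(\mathbf z+\mathcal E)\big)\,d\mathbf z\le4^K\,{\rm Vol}\,\mathcal E\cdot{\rm Vol}(Z\cap\mathcal E).$$

Thus the $M_t$ sets $\mathbf y+\delta(Z\cap\mathcal E)$ are disjoint, lie in $\mathbb G+2\mathcal E$, and have volume at least $(\delta/4)^K{\rm Vol}\,Z$ each. Together with (8) and (9), this gives
$$\log M\le K\log\frac1\delta+\sum_{i=1}^K\Big[L\,\eta(j_i/L)\,\mathbb 1\{j_i\ge t\}+(t-j_i)^+\Big]+\mathcal O(K\log L),\tag{11}$$
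uniformly in $t$.

**Averaging over Scales:** Put $x_i=j_i/L$, so that $x_i\ge\beta$. For $\tau\in[\beta,1/(2\kappa)]$, apply (11) with
$$t=\max(J_0,\lceil\tau L\rceil)=\tau L+\mathcal O(\log L).$$
For $i\le s$, the conditions $j_i\ge t$ and $x_i\ge\tau$ are equivalent. For $i>s$, the indicator in (11) is zero, while $\eta(x_i)\ge0$ for large $K$. Hence
$$\frac{\log M}{KL}\le\beta+\frac1K\sum_{i=1}^K\Big[\eta(x_i)\,\mathbb 1\{x_i\ge\tau\}+(\tau-x_i)^+\Big]+\mathcal O\Big(\frac{\log L}L\Big).\tag{12}$$

If $\gamma=0$, choose $\tau=\beta$. Every bracket is then non-positive, which proves (b).

If $\gamma>0$, average (12) over a random $\tau\in[\beta,x^*]$ whose distribution function is $G/\eta$ from Lemma 1. For $x_i\le x^*$, the mean of the $i$-th bracket is
$$G(x_i)+\int_{x_i}^{x^*}\Big(1-\frac G\eta\Big)dx=G(x^*)=G^*.$$
For $x_i>x^*$, the bracket equals $\eta(x_i)\le G^*$. The averaged bound is therefore at most $\beta+G^*+\mathcal O(\log L/L)$. This proves (b) and completes the proof of Theorem 1. ∎

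## IV. Conclusion

For $1/2\le\kappa\le1$, we determined the best identification rate that an affinity matrix can offer when the channel responses are known only to a given accuracy. With a fixed interval of uncertainty, a positive rate requires polynomially more molecule types than receptor types. It also requires receptors that bind polynomially many types.

For $\kappa<1/2$, and for rows sparser than those of our construction, we have not shown that the upper bounds are tight. The construction also relies on designed real-valued affinities that are known exactly. Uncertainty in the affinities themselves is not treated here.

## References

[1] M. J. Salariseddigh, H. Koeppl, H. Boche and V. Jamali, "Identification over affine Poisson channels: Application to molecular mixture communication systems," arXiv:2410.11569.

[2] R. Ahlswede and G. Dueck, "Identification via channels," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

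[3] M. J. Salariseddigh, V. Jamali, U. Pereg, H. Boche, C. Deppe and R. Schober, "Deterministic identification for molecular communications over the Poisson channel," *IEEE Trans. Mol. Biol. Multi-Scale Commun.*, vol. 9, 2023.

[4] H. Boche, C. Deppe, S. Mahmoodi and G. Omidi, "Galaxy codes: Advancing achievability for deterministic identification via Gaussian channels," preprint, 2025.

[5] P. Colomer, C. Deppe, H. Boche and A. Winter, "Optimal codes for deterministic identification over Gaussian channels: Closing the capacity gap," arXiv:2604.11782.

[6] P. Colomer, C. Deppe, H. Boche and A. Winter, "Deterministic identification for Bernoulli channels and related channels with continuous input," arXiv:2605.05168.

[7] M. J. Salariseddigh and C. Deppe, "Gaussian identification in MIMO channels," arXiv:2610.22931.

[8] R. Ahlswede and N. Cai, "Identification without randomization," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

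[9] Y. Li et al., "Deterministic identification over channels without CSI," arXiv:2205.06523.

[10] I. Vorobyev, C. Deppe and H. Boche, "Deterministic identification codes for fading channels," arXiv:2404.02723.

[11] B. Heinlein et al., "Autoencoder-based optimization of multi-user molecule mixture communication systems," arXiv:2603.23262.

[12] D. Silva, F. R. Kschischang and R. Kötter, "A rank-metric approach to error control in random network coding," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[13] D. R. Lewis, "Finite dimensional subspaces of $L_p$," *Studia Math.*, vol. 63, 1978.

[14] K. Ball, "Shadows of convex bodies," *Trans. Amer. Math. Soc.*, vol. 327, 1991.

[15] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[16] E. Gover and N. Krikorian, "Determinants and the volumes of parallelotopes and zonotopes," *Linear Algebra Appl.*, vol. 433, 2010.

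[17] A. Deshpande, L. Rademacher, S. Vempala and G. Wang, "Matrix approximation and projective clustering via volume sampling," *Theory of Computing*, vol. 2, 2006.

## Appendix A: Proof of Lemma 1

By (2), $0<G^*<\eta(\beta)\le\gamma$. This gives $x^*>\max(\beta,1/2)$ and $\eta(x^*)=G^*$. Define
$$G(x)=\begin{cases}\gamma\big(1-e^{-(x-\beta)/\gamma}\big),&\beta\le x\le1/2,\\2\sqrt{G^*\eta(x)}-\eta(x),&\max(\beta,1/2)\le x\le x^*.\end{cases}$$
If $\beta\le1/2$, the two expressions agree at $x=1/2$ by (2). If $\beta\ge1/2$, then $G^*=\eta(\beta)/4$, so again $G(\beta)=0$.

On the first interval, $G'=e^{-(x-\beta)/\gamma}=1-G/\eta$. On the second, $G'=2-2\sqrt{G^*/\eta}=1-G/\eta$. Both expressions decrease in $x$, and the second vanishes at $x^*$. ∎

## Appendix B: Proof of Lemma 2

Let $\mathbf t_j=\sum_{h=j}^r(2q)^{j-h-1}z_h\in[0,\frac12)^m$ and $\mathbf t_{r+1}=0$. With $\mathbf e_j\in\mathbb R^r$, define
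$$\phi(z)=\Big(\mathbf t_1,\tfrac{\|\mathbf t_1\|^2}m,\dots,\tfrac{\|\mathbf t_r\|^2}m\Big),\qquad\mathbf f_j(z)=\big(-2\mathbf t_j,\ m(2q)^{1-j}\mathbf e_j\big).$$
Then $\|\mathbf f_j(z)\|^2\le m+m^2$.

If the first $j-1$ digits of $z$ and $z'$ agree, then $\mathbf t'_1-\mathbf t_1=(2q)^{1-j}(\mathbf t'_j-\mathbf t_j)$. Hence
$$\langle\mathbf f_j(z),\phi(z')-\phi(z)\rangle=(2q)^{1-j}\|\mathbf t'_j-\mathbf t_j\|^2.$$
Finally, $\mathbf t_j=(z_j+\mathbf t_{j+1})/(2q)$. So $z'_j\ne z_j$ implies $\|\mathbf t'_j-\mathbf t_j\|\ge1/(4q)$. ∎

## Appendix C: Proof of Lemma 3

This is Maurey's argument [15]. Let $m=\lceil K/L\rceil$. Let $\mathbb G$ consist of all averages of $m$ vectors, each of which is a non-negative multiple of some $\bar{\mathbf a}_n$, $n\le N$, with integer length at most $K2^J$. Then $|\mathbb G|\le(N(K2^J+1))^m=2^{\mathcal O(K)}$.

The average $\bar{\mathbf U}$ of $m$ independent copies of $\mathbf U$ satisfies
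$$\mathbb E\|\mathbf R^{-1}(\bar{\mathbf U}-\mathbb E\mathbf U)\|^2\le\mathbb E\|\mathbf R^{-1}\mathbf U\|^2/m.$$
Fix an outcome that meets this bound, and round the $m$ lengths down to integers. The average moves by at most 1 and lands in $\mathbb G$. Since $\mathbf R\succeq\mathbf I$, the claim follows. ∎

## Appendix D: Proof of Lemma 4

Minimize $\ln\det\boldsymbol\Sigma$, where $\boldsymbol\Sigma=\sum_n\mathbf g_n\mathbf g_n^\dagger/w_n$, over positive weights with sum $K$. The objective tends to infinity at the boundary, so the minimum is attained.

By the Lagrange condition, $\mathbf u_n^\dagger\boldsymbol\Sigma^{-1}\mathbf u_n$ does not depend on $n$. Its weighted sum is ${\rm tr}\,\mathbf I=K$, so it equals 1. This proves (1). It also shows that $\boldsymbol\Sigma^{-1/2}\mathbf u_n$ is a unit vector, and then $w_n\mathbf u_n\mathbf u_n^\dagger\preceq\boldsymbol\Sigma$ gives $w_n\le1$.

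For a unit vector $\boldsymbol\xi$, property (1) gives
$$\boldsymbol\xi^\dagger\boldsymbol\Sigma\boldsymbol\xi=\sum_n|\langle\mathbf g_n,\boldsymbol\xi\rangle|\,|\langle\mathbf u_n,\boldsymbol\xi\rangle|\le\sqrt{\boldsymbol\xi^\dagger\boldsymbol\Sigma\boldsymbol\xi}\,\sum_n\|\mathbf g_n\|.$$
Using (1) once more proves (2).

For a set $S$ of $K$ indices, let $d_S=|\det(\mathbf u_n)_{n\in S}|$ and $w_S=\prod_{n\in S}w_n$. Hadamard's inequality gives $d_S\le\sqrt{\det\boldsymbol\Sigma}$. The volume formula for zonotopes [16] states that
$${\rm Vol}\,Z=2^K\sum_S|\det(\mathbf g_n)_{n\in S}|=2^K\sum_Sw_Sd_S.$$
By the Cauchy–Binet formula,
$$\det\boldsymbol\Sigma=\sum_Sw_Sd_S^2\le\sqrt{\det\boldsymbol\Sigma}\cdot2^{-K}\,{\rm Vol}\,Z.$$
Hence ${\rm Vol}\,Z\ge2^K\sqrt{\det\boldsymbol\Sigma}\ge2^Kd_S$, which is (3). ∎
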